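# Exact Law of the Number of Driver Nodes at the Continuous Controllability Transition of Bounded-Degree Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menichetti, Dall'Asta and Bianconi found a phase of random directed networks with zero density of driver nodes, and a stability line set by the density of nodes of degree 2. We ask how many driver nodes a network needs on that line. We consider the directed configuration model with in-degrees and out-degrees between 2 and a constant. We assume that the transition is continuous and not tricritical, in the sense of explicit conditions on the degree distributions. In a window of width $N^{-1/3}$ around the line, the number of driver nodes then converges in law, without rescaling, to the larger of two independent random variables. We determine their laws exactly: each becomes the excess of a critical Erdős–Rényi graph after a binomial thinning whose strength is proportional to the density of nodes of degree 3. On the line, for equal in-degree and out-degree distributions, the probability that all nodes are matched has an elementary limit, which is $2/3$ if no node has degree 3.

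---

The structural controllability of a network [1] is governed by the number $N_D$ of nodes left unmatched by a maximum matching [2]. Menichetti, Dall'Asta and Bianconi [3] studied the solution $n_D=N_D/N=0$ of the cavity equations and derived its stability line. In simulations they found $N_D=0$ exactly, but only at some distance from that line. The density $n_D$ is known rigorously [4,5]. Exact matchings and full rank have also been established in several related ensembles away from criticality [6–8]. These results do not determine $N_D$ on the line, where the density is still zero.

In this Letter we find the limit law of $N_D$ in the critical window, for bounded degrees and a continuous transition that is not tricritical. The closest earlier results are the law of the excess of a critical random graph [9], the scaling limit of critical components [10,11], and the analysis of collapse in critical hypergraphs [12,13]. We use all three. The new points are their connection with $N_D$ and the exact solution in the presence of nodes of degree 3.

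*Driver nodes of a random network.* Take $N$ nodes with prescribed in-degrees and out-degrees in $[2,\Delta]$, where $\Delta$ is fixed. Pair the $L=N\langle k\rangle$ outgoing stubs uniformly with the incoming stubs, allowing loops and multiple links. As in [3], $N_D$ counts unmatched nodes, so one input is still needed when $N_D=0$.

We assume that the degree distributions $P^{in},P^{out}$ converge as $N\to\infty$. Let $G_{in},G_{out}$ be the limiting generating functions, and put $g=G'/\langle k\rangle$ for each. Theorem 3 of [4] gives $n_D\to\max_{[0,1]}F$, where

$$F(x)=G_{in}(1-g_{out}(x))+G_{out}(x)-1+\langle k\rangle(1-x)g_{out}(x).$$

Here $F(0)=F(1)=0$. We assume that no other point competes with the endpoints:

$$F(x)<0\qquad\text{for }0<x<1.\tag{1}$$

In particular, a positive fraction of the in-degrees and of the out-degrees exceed 2, since otherwise $F\equiv0$.

*The stability line.* Define

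$$q_j=\frac{jP^{out}(j)}{\langle k\rangle},\qquad m_1=\frac{\langle k(k-1)\rangle_{in}}{\langle k\rangle},\qquad m_2=\frac{\langle k(k-1)(k-2)\rangle_{in}}{\langle k\rangle},$$

$$\rho=q_2m_1,\qquad \theta=\frac{2q_3m_1^3}{m_2},\qquad \lambda_N=(\rho-1)\,m_1\Big(\frac{L}{m_2^2}\Big)^{1/3}.\tag{2}$$

A hat denotes the same quantity with in and out exchanged. The stability conditions of [3] are $\rho<1$ and $\hat\rho<1$. We have

$$F'(x)=\langle k\rangle g_{out}'(x)\big[1-x-g_{in}(1-g_{out}(x))\big].\tag{3}$$

At $\rho=1$ the bracket is $\frac12q_2^2m_2(\theta-1)x^2+O(x^3)$. Thus (1) forces $\theta\le1$ on the line, and $\theta=1$ is the tricritical point.

*The number of driver nodes in the critical window.* The excess of a graph is the number of edges minus the number of vertices, summed over the components that are not trees. For the Erdős–Rényi graph of mean degree $1+\mu N^{-1/3}$ it has a limit law, computed in [9]. Let $\Pi_\mu$ be the generating function of this law.

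**Theorem.** *Let the degrees lie in $[2,\Delta]$, with limiting distributions satisfying (1). Suppose that $\lambda_N\to\lambda$ and $\hat\lambda_N\to\hat\lambda$, both in $[-\infty,\infty)$. If $\rho\to1$, assume that the limiting $\theta$ is less than 1, and likewise for $\hat\rho,\hat\theta$. Then*

$$N_D\ \xrightarrow{\ d\ }\ \max(X,\hat X),$$

*where $X$ and $\hat X$ are independent. If $\lambda=-\infty$ then $X=0$. Otherwise the law of $X$ is determined by*

$$\mathbb E\big[(\theta+(1-\theta)w)^{X}\big]=\Pi_{\lambda(1-\theta)^{-1/3}}(w),\qquad 0\le w\le1.\tag{4}$$

*The same holds for $\hat X$, with hats.*

Equation (4) says that deleting each of $X$ objects independently with probability $\theta$ leaves the Erdős–Rényi excess. The case $\lambda=\hat\lambda=-\infty$ proves, under these assumptions, the observation of [3] that all nodes are matched inside the stable region.

At $\mu=0$, the probability of excess $r$ is [9]

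$$\sqrt{\tfrac23}\;\frac{(6r)!\,r!}{216^r\,(3r)!\,(2r)!^2}.$$

Summing the series gives

$$\Pi_0(w)=\sqrt{\tfrac23}\;{}_2F_1\big(\tfrac16,\tfrac56;\tfrac12;\tfrac w2\big)=\sqrt{\tfrac23}\,\frac{\cos(2\phi/3)}{\cos\phi},\qquad w=2\sin^2\phi .$$

Continue (4) analytically to $w=-\theta/(1-\theta)$. For $\lambda=\hat\lambda=0$ we obtain

$$\mathbb P(N_D=0)\to p(\theta)\,p(\hat\theta),\qquad p(\theta)=\sqrt{\tfrac23}\,\frac{\cosh(2\psi/3)}{\cosh\psi},\qquad \sinh^2\psi=\frac{\theta}{2(1-\theta)}.\tag{5}$$

Note that $p(0)^2=2/3$, and that $p(\theta)$ vanishes like $(1-\theta)^{1/6}$ as $\theta\to1$.

*The role of the nodes of degree 2 and 3.* Regard a node of out-degree 2 as an edge between its two targets. These edges form a graph that is critical exactly when $\rho=1$. Each edge needs one of its endpoints, so the excess of this graph is a lower bound for $N_D$.

The largest components have order $N^{2/3}$ vertices. Hence $O(1)$ nodes of out-degree 3 have all their targets in them, while nodes of larger out-degree do not. This explains why degree 3 enters (4). Reversing the links gives a second obstruction, and by König's theorem $N_D$ is the larger of the two. Appendices A–C turn this picture into a proof, and Appendix D derives (4).

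*Examples and limits of validity.* Appendix E gives symmetric networks with degrees 2, 3 and 4 that satisfy the hypotheses and realize every $\theta\in[0,1)$. In the simplest, $P^{in}=P^{out}$ gives weight $2/3$ to degree 2 and $1/3$ to degree 4. All nodes are then matched with limiting probability $2/3$, and $\mathbb P(N_D\le1)\to\frac23(41/36)^2\approx0.865$.

Condition (1) does not follow from stability. If $\theta>1$ on the line, (3) and continuity give $n_D>0$ already for some $\rho<1$. This happens for the power law in Fig. 3 of [3], with its cutoff held at 100, where numerical evaluation of (2) gives $\theta\approx1.9$. Our critical law does not apply to that ensemble.

*Conclusions.* For bounded degrees satisfying (1), and away from the tricritical point, the number of driver nodes on the stability line is a finite random variable with an explicit law. The density of nodes of degree 2 locates the transition, and the density of nodes of degree 3 selects the law. We have not treated unbounded degrees, the tricritical point, or conditioning on simple networks.

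## Appendix A: Reduction to small obstructions

We write "whp" for probability tending to one, and $C,c$ for positive constants.

Split each node into a *row*, carrying its outgoing stubs, and a *column*, carrying its incoming stubs. Rows and columns of degree at least 3 are *high*. A row is *inside* a set $T$ of columns if all its links end in $T$. Put

$$f(T)=\#\{\text{rows inside }T\}-|T|.$$

This function is supermodular, and $N_D=\max_Tf(T)$ by the König–Ore formula.

Call $T$ *saturated* if $f(T)\ge f(T')$ for all $T'\subset T$. By Hall's theorem, this means that $T$ can be matched into the rows inside it. Adding rows preserves this property.

Call $T$ *small* if $|T|\le\varepsilon N$, where $\varepsilon$ is fixed in Appendix B. Let $X_N$ be the maximum of $f$ over small sets. Define $\hat X_N$ by exchanging rows and columns.

**Lemma 1.** *Under (1), for every fixed $\varepsilon>0$, whp $N_D=\max(X_N,\hat X_N)$.*

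*Proof.* Let $\partial T$ count the links into $T$ from rows that are not inside $T$. Detach every stub independently with probability $h$, making it a new row or column of degree one, as in Janson's construction [14]. Add to $T$ the new columns whose links came from rows inside $T$.

On the links of those rows, the effects of new rows and new columns cancel on average. A link counted by $\partial T$ creates a new inside row if only its outgoing stub is detached. Hence the number $N_D^h$ of unmatched rows in the new graph satisfies

$$\mathbb EN_D^h\ge h(1-h)\,\mathbb E\max\{\partial T:f(T)\ge0\}.$$

Given its degrees, the new graph is a bipartite configuration model. By [4, Theorem 3], $\mathbb EN_D^h/N\to\max F_h$. Here $F_h$ is obtained from $F$ by replacing each $G(x)$ by $G(h+(1-h)x)+h\langle k\rangle x$, recomputing $g=G'/\langle k\rangle$, and replacing the term $-1$ by $-1-h\langle k\rangle$.

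This is a polynomial in $(x,h)$, and substitution shows that $F_h(0)$ and $F_h(1)$ are $O(h^2)$. So (1) gives $\max F_h=o(h)$. Letting $h\to0$, we get $\max\{\partial T:f(T)\ge0\}=o_P(N)$.

Now let $T$ have total degree $xL$, with $x$ bounded away from 0 and 1, and suppose $\partial T\le\zeta L$. Its inside rows form a set $S$ of total degree between $(x-\zeta)L$ and $xL$. For a given pair $(S,T)$, all links of $S$ end in $T$ with probability at most $e^{-L(\mathcal H(x)-o_\zeta(1))}$, where $\mathcal H$ is the binary entropy.

All degrees are at least 2 and a positive fraction exceed 2. By concavity of $\mathcal H$, each of $S$ and $T$ therefore has at most $e^{L(\mathcal H(x)/2-c+o_\zeta(1))}$ choices. For small $\zeta$, whp no such pair exists.

Thus a maximizer $T$ is small or has a small complement. In the second case, the rows not inside $T$ form a small set whose value in the reversed network is at least $f(T)$. ∎

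## Appendix B: The size of the obstructions

We treat an auxiliary *Poisson model* in parallel. It has $N$ columns, a Poisson$(\alpha N/2)$ number of rows of degree 2, and a Poisson$(\theta N/6)$ number of rows of degree 3. Here $\alpha=1+\lambda N^{-1/3}$ and $0\le\theta<1$. Every link ends at an independent uniform column, and every set counts as small.

In both models, $Z$ denotes the union of the small saturated sets.

### Inside the stable region

**Lemma 2.** *For each $\eta>0$ there is $\varepsilon>0$ with the following property. Consider a bipartite configuration model with $L$ links, degrees in $[2,\Delta]$ and $\rho\le1-\eta$. With probability $1-O(1/L)$, every set of at most $\varepsilon L$ columns has $f\le0$. The union of the saturated sets of this size has expected size $O(1)$.*

*Proof.* We count triples $(S,T,v)$, where $T$ has $n$ columns, $S$ has $m\in\{n,n+1\}$ rows inside $T$, and $v\in T$. We require that $v$ receive at least one link from $S$, and every other column of $T$ at least two.

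A minimal violation of Hall's condition gives such a triple with $m=n+1$. If $v$ belongs to a saturated set, start from $v$ and repeatedly add all targets of the row matched to a column already reached. This gives a triple with $m=n$.

Mark one stub of $v$ and two stubs of each other column. There are at most $2n(Lm_1/2)^n/n!$ choices of the marked columns. If $S$ has $2n+j$ stubs, they can be attached in at most $(2n)!\binom{2n+j}{j}(\Delta n)^{j+1}$ ways. Each has probability at most $L_*^{-2n-j}$, where $L_*=L-\Delta m$.

For $0<u<1$ we have $\binom{2n+j}{j}\le(1-u)^{-2n}u^{-j}$. Put $\omega=\Delta n/(uL_*)$, which is at most 1 for small $\varepsilon$. Then

$$\sum_S\omega^{2n+j}\le\frac{[L\omega^2(q_2+\omega)/2]^m}{m!}.$$

Since $\binom{2n}{n}\le4^n$, the expected number of triples is at most

$$2\Delta n^2\left[\frac{m_1(q_2+\omega)L^2}{(1-u)^2L_*^2}\right]^n(L\omega^2)^{m-n}.$$

Choose $u$ and then $\varepsilon$ so that the bracket is at most $1-\eta/2$. As $L\omega^2=O(n^2/L)$, summing over $n$ proves both claims. ∎

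### Exploration near the stability line

**Lemma 3.** *In the setting of the Theorem, for small enough $\varepsilon$, we have $|Z|=O_P(N^{2/3})$ if $\lambda$ is finite, and $X_N=0$ whp if $\lambda=-\infty$. The first statement also holds in the Poisson model.*

*Proof.* By Lemma 2 we may assume $\rho\to1$. We use the collapse process of [12,13]. At each step, remove a column and reveal all links into it. A row is *active* if exactly one of its links is unrevealed. Let $Y_t$ count the active rows after $t$ steps.

If $Y_t>0$, select an active row and remove the target of its last link. If $Y_t=0$, begin a new *round*. In the Poisson model, do so at any remaining column. In the configuration model, follow a link of a row that has exactly two unrevealed links. A row completed in a step, other than the selected active row, is a *mark*.

Suppose that a round removes the set $B$, has $j$ marks, and follows the removal of $R$. Then

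$$f(T\cap(R\cup B))-f(T\cap R)\le j-1\qquad\text{if }T\cap B\ne\emptyset.\tag{B1}$$

Indeed, each unmarked row counted on the left was selected for a distinct column of $T\cap B$. The earliest such column has no counted selected row. Either it began the round, or its selected row has a link to an earlier column of $B$.

**Drift.** Let $\beta_t$ be the value of $\rho$ for the unrevealed part of the configuration model. When $Y_t>0$, the conditional drift of $Y$ is at most $\beta_t-1+O(1/N)$.

For $t\le2\delta N$, up to errors $O(\delta)+o(1)$, the expected changes of $L$, $Lm_1$ and $Lq_2$ in a step are $-(m_1+1)$, $-(m_2+2m_1)$ and at most $2m_1(q_3-q_2)$. The expected change of $\beta_t$ is therefore at most

$$L^{-1}\big[-q_2m_2(1-\theta)+O(\delta)+o(1)\big].$$

Fix $\delta$ small. The increments of $\beta_t$ are $O(1/N)$, so by Azuma's inequality whp $\beta_t\le\rho-ct/N+N^{-0.45}$ throughout.

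In the Poisson model, the number of newly active rows is Poisson with mean $(1-t/N)(\alpha+\theta t/N)+O(1/N)$. There we fix $\delta$ close to 1 and write $\rho=\alpha$.

In both models, when $Y_t>0$ the drift is at most $-d_t$, where

$$d_t=1-\rho+ct/N-N^{-2/5}.$$

Stop at the first end of a round after time $\delta N$. Abort earlier if the drift bound fails, if $Y_t>N$, or if $t>\delta N+N^{0.7}$. All sums below refer to this stopped process.

The increments of $Y$ have bounded conditional moments. In the configuration model, each of the at most $\Delta$ links revealed in a step creates a mark with conditional probability at most $C(Y_t+1)/N$. In the Poisson model, the marks are dominated by the sum of a Binomial$(Y_t,C/N)$ and a Poisson$(C/N)$ variable, independently of the newly active rows.

**Moments.** The conditional expected increment of $Y^4$ is at most $-4d_tY_t^3+C(Y_t^2+1)$. Since $d_t\ge-CN^{-1/3}$, Gronwall's inequality gives $\mathbb EY_t^4=O(N^{4/3})$ for $t=O(N^{2/3})$.

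Let $t_0=O(N^{2/3})$ be the first $t\ge0$ with $d_t\ge N^{-1/3}$. For $t\ge t_0$ the same increment is at most $-d_tY_t^3+Cd_t^{-2}$. Divide by the increasing sequence $d_t$ and sum. With $y_t=Y_t+1/d_t$, this gives

$$\sum_{t\ge t_0}\mathbb Ey_t^3\le C\Big(\frac{\mathbb EY_{t_0}^4}{d_{t_0}}+\sum_{t\ge t_0}d_t^{-3}\Big)=O(N^{5/3}).\tag{B2}$$

Apply optional stopping to $Y$ and $Y^2$. Given the state at time $t\ge t_0$, the current round has in expectation at most $Cy_t/d_t$ further steps and $Cy_t^2/(Nd_t)$ further marks. By (B2), whp $Y_t\le N^{0.6}$ for all $t\ge t_0$. So whp the process is not aborted.

Count pairs of marks in the same round according to the earlier one. For $t_1\ge t_0$, this gives

$$\mathbb P(\text{a round begun after }t_1\text{ has two marks})\le C\sum_{t\ge t_1}\frac{\mathbb Ey_t^3}{N^2d_t}\le\frac{CN^{-1/3}}{d_{t_1}}.\tag{B3}$$

Counting pairs of a step and a mark in the same way, the marked rounds begun after $t_0$ have expected total length at most

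$$C\sum_{t\ge t_0}\frac{\mathbb Ey_t^2}{Nd_t}\le\frac CN\sum_{t\ge t_0}\mathbb Ey_t^3=O(N^{2/3}).\tag{B4}$$

**The remainder.** At the stopping time no row is active. In the configuration model, Lemma 2 applies to the unrevealed part. This fixes $\varepsilon$, which we take small enough for both directions of the links.

In the Poisson model, at most $(1-\delta)N$ columns remain. The number of remaining rows inside a given set of $n$ columns is Poisson with mean at most $Cn^2/N$, with $C$ absolute. The expected number of such sets with $f\ge i$, for $i=0,1$, is at most $[Ce^2(1-\delta)]^n(Cn/N)^i$. So the conclusions of Lemma 2 hold there for sets of every size.

Let $R$ be the set of all removed columns. Whp, every small $T$ satisfies $f(T)\le f(T\cap R)$. If $T$ is saturated, then $T\setminus R$ is saturated in the remainder. The union of these sets $T\setminus R$ thus has size $O_P(1)$.

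If $\lambda=-\infty$, then $t_0=0$ and $N^{1/3}d_0\to\infty$. By (B3), whp no round has two marks, and (B1) gives $X_N=0$.

If $\lambda$ is finite, take $t_1=t_0+AN^{2/3}$. The bound (B3) is then $O(1/A)$. The round in progress at $t_1$ ends with a removed set $R_1$ of size $O_P(N^{2/3})$. For small saturated $T$, the quantity $f(T)-f(T\cap R_1)$ is nonnegative. Outside the event in (B3), it is also a sum of nonpositive terms. By (B1), $T$ avoids every later round without a mark. Now (B4) bounds $|Z|$. ∎

### The number of high rows

From now on $\lambda$ is finite. Let $T^*$ be an inclusion-minimal small set with $f(T^*)=X_N$.

**Lemma 4.** *In both models, the number of high rows inside $T^*$ is $O_P(1)$.*

*Proof.* Unless there are no high rows, their number $n_h$ is of order $N$. List them in an independent random order $e_1,e_2,\dots$ Let $Z_k\subset Z$ be the set $Z$ computed after deleting $e_1,\dots,e_k$.

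If at least $B$ high rows are inside $T^*$, then with probability at least $1/2$ one of them has index $k\le n_h/B$. Take the least such $k$. By minimality, $T^*$ remains saturated after the deletion of one inside row. Hence $e_k$ is inside $Z_k$.

In the configuration model, let $\varphi_k$ count the stubs in $Z_k$ that are left unpaired by the deletion. Given the remaining network, $e_k$ is inside $Z_k$ with probability at most $(\varphi_k/3k)^3$.

Now $\varphi_k$ is at most the number of links from $e_1,\dots,e_k$ into $Z$. On the event $|Z|\le AN^{2/3}$, sampling without replacement shows that whp $\varphi_k=0$ for $k\le N^{1/4}$, and $\varphi_k\le C(AkN^{-1/3}+\log N)$ for all $k$. Each of these bounds concerns only the network remaining after the $k$ deletions. We may therefore sum the conditional probabilities, obtaining

$$\mathbb P\big(\text{at least }B\text{ high rows inside }T^*,\ |Z|\le AN^{2/3}\big)\le CA^3/B+o(1).$$

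In the Poisson model the conditional probability is $(|Z_k|/N)^3$, with the same result. Lemma 3 completes the proof. ∎

## Appendix C: The limit in the critical window

### Two independent critical graphs

Let $\mathcal G$ be the multigraph on the columns whose edges are the rows of degree 2.

In the configuration model, follow each stub of a high row or column through rows and columns of degree 2, until another high one is reached. This pairs the high stubs. The column–column pairs form a multigraph $\Gamma$ on the high columns. The row–row pairs form a multigraph $\hat\Gamma$ on the high rows.

The law of the pairing is invariant under permutations of the high column stubs, and of the high row stubs. Given the number of pairs of each kind, $\Gamma$ and $\hat\Gamma$ are therefore independent configuration models on uniformly chosen subsets of the stubs. Given both, the leftover stubs are joined by a uniform bijection.

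Each component of $\Gamma$ extends to a component of $\mathcal G$ by subdivisions and pendant paths. The extension has the same number of independent cycles, and receives one link from a high row for each leftover stub. The other components of $\mathcal G$ are paths receiving two such links, or cycles receiving none.

Summing over path lengths, the fraction of high column stubs used by $\Gamma$ is

$$\tau=\frac{q_2(1-\hat q_2)}{1-q_2\hat q_2}$$

up to $O_P(N^{-1/2})$. The error bound holds because switching two links changes the count by $O(1)$. For the degrees $d_v$ of $\Gamma$, set

$$M=\sum d_v,\qquad \nu=\frac1M\sum d_v(d_v-1),\qquad \sigma^2=\frac1M\sum d_v(d_v-1)(d_v-2).$$

Then

$$M\sim\tau L(1-\hat q_2),\qquad \nu-1=\frac{\rho-1}{1-q_2\hat q_2}+O_P(N^{-1/2}),\qquad \sigma^2\sim\frac{\tau^2m_2}{1-\hat q_2}.$$

It follows that $(\nu-1)(M/\sigma^4)^{1/3}\to\lambda$. In the Poisson model take $\Gamma=\mathcal G$. Given its degrees this is a configuration model, and the same limit holds with $M\sim N$ and $\sigma\to1$.

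We use [11, Theorem 2], in the following normalization. Suppose that the degree distribution converges together with its third moment, that degree 1 has positive limiting probability, and that $(\nu-1)(M/\sigma^4)^{1/3}\to\lambda$. List the components $C_i$ by decreasing size. Let $s_i$ be their numbers of independent cycles, and put $x_i=|C_i|(\sigma/M)^{2/3}$.

Then $(x_i,s_i)_i$ converges in law to Aldous's sequence $(\xi_i,\varsigma_i)_i$ [10], with $(x_i)$ converging in $\ell^2$ and $(x_is_i)$ in $\ell^1$. The $\xi_i$ are the excursion lengths of the reflected process obtained from a Brownian motion plus $\lambda t-t^2/2$. The $\varsigma_i$ are Poisson with means equal to the excursion areas.

We need two further facts.

**(a)** *The probability that $s_i\ge2$ for some $i>K$ tends to zero as $N\to\infty$ and then $K\to\infty$.*

For the Poisson model this follows from [15], since the $O_P(1)$ loops and repeated edges lie whp in distinct components with no other cycle.

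For bounded degrees, put $n_0=\eta N^{2/3}$ and $u=n_0^{-1/2}$. A component with $s_i\ge2$ contains a path $v_1,\dots,v_n$ with two extra edges from its ends back to the path. Condition on these edges, and pair the remaining stubs of the component one at a time.

The number $Y$ of pending stubs starts at $Y_0=\sum_j(d_{v_j}-2)-2$. While the component has at most $n_0$ vertices, $Y$ has bounded increments and drift at least $-Cu$. So $e^{-uY_t-Cu^2t}$ is a supermartingale, and the component has at most $n_0$ vertices with probability at most $Ce^{-uY_0}$. For small $\eta$, the expected number of such components is at most

$$\frac CN\sum_{n\le n_0}n^2\left[\frac{\sum_vd_v(d_v-1)e^{-u(d_v-2)}}{M-2n_0-2}\right]^n\le\frac CN\sum_nn^2(1-cu)^n=O(\eta^{3/2}).$$

For large $K$, the component $C_K$ has at most $n_0$ vertices with probability close to one. This proves (a).

**(b)** *In the configuration model, for fixed $i$, the component $C_i$ contains a fraction $(1+o_P(1))|C_i|/M$ of the leftover column stubs.*

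An exploration from a given vertex discovers vertices in size-biased order. In its first $N^{3/4}$ steps, each has conditionally on average $(1-\tau)/\tau+o(1)$ leftover stubs. Azuma's inequality, with a union bound over the starting vertex, proves (b).

### Adding the rows of degree 3

Let $n_{ijl}$ count the rows of degree 3 whose ordered links end in the extensions of $C_i,C_j,C_l$. Only rows isolated in $\hat\Gamma$ contribute. Their number is asymptotic to $(q_3L/3)(1-\hat\tau)^3$, and $1-\hat\tau=\tau/q_2$. By (b) and $M\sigma^2\sim\tau^3Lm_2$, the conditional mean of $n_{ijl}$ is asymptotic to

$$\frac{q_3L}{3}\Big(\frac{\tau}{q_2}\Big)^3\frac{x_ix_jx_l}{\tau^3Lm_2}\sim\frac\theta6\,x_ix_jx_l .$$

The Poisson model gives the same mean.

By the factorial moments of a uniform bijection, the $n_{ijl}$ with $i,j,l\le K$ converge to conditionally independent Poisson variables with means $\theta\xi_i\xi_j\xi_l/6$. Whp no row of larger degree is inside these components.

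The corresponding counts for the reversed network use columns isolated in $\Gamma$ and rows in large components of $\hat\Gamma$. They involve disjoint sets of stubs, so the mixed factorial moments factorize. The two limiting structures are thus independent.

Let $X_N^K$ be the maximum of $f$ over unions of the extensions of $C_1,\dots,C_K$. We have shown that it converges in law to

$$X^K=\max_{I\subset\{1,\dots,K\}}\Big[\sum_{i\in I}(\varsigma_i-1)+\sum_{i,j,l\in I}n_{ijl}\Big].$$

**Lemma 5.** *In both models, $\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P(X_N>X_N^K)=0$.*

*Proof.* Let $J$ be the set of high rows inside $T^*$, and let $I$ index the components of $\mathcal G$ meeting $T^*$. In a nonempty subset of component $i$, edges minus vertices is at most $s_i-1$. Hence

$$f(T^*)\le\sum_{i\in I}(s_i-1)+|J|,$$

which is at most the value of $f$ on the union of these components.

Deleting from $T^*$ its part in component $i$ strictly lowers $f$. Therefore

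$$s_i+\#\{\text{links from }J\text{ into component }i\}\ge2\qquad(i\in I).$$

By (a), components receiving no link from $J$ may be assumed to be among the first $K$. By Lemma 4, we may assume $|J|\le B$.

Condition on $\mathcal G$, and fix $|J|=b$ and the pattern of links that end in a common component. There are $O(N^b)$ choices of $J$, with at least $3b$ links. Each link ends in component $i$ with conditional probability at most $Cx_iN^{-1/3}$, so the powers of $N$ cancel.

A component receiving one link contributes a factor at most $x_is_i$. One receiving $j\ge2$ links contributes $x_i^j$. The sums of these factors over $i$ are tight. If some component is not among the first $K$, one of the sums is restricted to $i>K$, and is small by the $\ell^2$ and $\ell^1$ convergence. The components of $\mathcal G$ not coming from $\Gamma$ add only $O(N^{-1/3})$ to these sums. There are finitely many patterns, and the lemma follows. ∎

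In the Poisson model, $X_N^K$ increases with $K$ and is at most $X_N$. Lemma 5 then shows that $X(\lambda,\theta)=\sup_KX^K$ is almost surely finite, and that $X_N$ converges to it in law.

In the configuration model, $N_D\ge\max(X_N^K,\hat X_N^K)$. Lemmas 1, 3 and 5 now prove the Theorem, except for (4).

## Appendix D: Exact solution

We work in the Poisson model and write $X$ for $X_N$. The method extends to rows of degree 3 the idea of marking edges and vertices that gives the differential equations of [9, Secs. 4–5].

By supermodularity, $f$ has a smallest maximizer $T^-$ and a largest maximizer $T^+=Z$. Put $U=|T^+|$. The *core* is $T^-$ together with the rows inside it. By minimality, each core column meets at least two core rows, and no component of the core is a cycle. Let the core have $a$ rows of degree 2 and $b$ rows of degree 3.

A row added inside $T^+$ raises $X$ by one, joins the core, and leaves $T^+$ unchanged. Any other added row changes neither $X$ nor the core. Neither $T^-$ nor $T^+$ ever shrinks.

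Fix $r\ge1$ and put $Q_r=\mathbb P(X\ge r)$. The Mecke and Russo formulas for Poisson processes give, for any function $h$,

$$\mathbb E[a\,h(U);X=r]=\frac{\alpha}{2N}\mathbb E[U^2h(U);X=r-1],\qquad \partial_\alpha Q_r=\frac{\mathbb E[U^2;X=r-1]}{2N},$$

$$\mathbb E[b;X=r]=\theta\,\partial_\theta Q_r,\qquad \partial_\theta Q_r=\frac{\mathbb E[U^3;X=r-1]}{6N^2}.\tag{D1}$$

The same formulas and Lemma 3 show that $b$ and $a/N^{1/3}$ are tight.

### A rewiring identity

Let $W$ count the core links that have an end, row or column, of degree at least 3 in the core.

**Lemma 6.** $\ \mathbb E[W;X=r]=\mathbb E[(2a+3b)(1-\alpha+\alpha U/N);X=r]$.

*Proof.* In a network $H$, choose a core link from a row $e$ to a column $v$. Choose also a row $e'$ of degree 2 joining $v$ to a column $u\notin T^-$. Move the end of the link from $v$ to $u$, obtaining $H'$.

Because of $e'$, in either network a set containing just one of $u,v$ loses no value when the other is added. Sets containing both or neither have the same value in $H$ and $H'$. So $X$ is unchanged, and $T^-\cup\{u\}$ is a maximizer in both. In $H$, the row $e'$ is the only row inside this set that meets $u$, since otherwise the value would exceed $X$.

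A maximizer for $H'$ within $T^-\cup\{u\}$ cannot omit both $u$ and $v$. After adding them it is a maximizer for $H$, hence the whole set. Omitting only $u$ loses $e$ and $e'$. Omitting only $v$ loses $e'$ and a core row other than $e$. Thus the core of $H'$ has columns $T^-\cup\{u\}$, and $u$ has degree 2 in it.

Conversely, choose a core link of $H'$ joining a column $u$ of core degree 2 to a row $e'$ of degree 2. The other target $v$ of $e'$ differs from $u$. Move the other core link of $u$ to $v$, obtaining $H$. By the same comparison, $X$ is unchanged, and deleting $u$ from the core columns of $H'$ gives a maximizer for $H$. Any maximizer for $H$ within it contains $v$, and becomes a maximizer for $H'$ when $u$ is added. So it is the smallest one.

The two moves are inverse bijections, and they preserve probability. The converse move has $2a+3b-W$ choices. For the direct move, $e'$ is not in the core, which means that $u$ lies outside the set $T^+$ of the network without $e'$. By Mecke's formula, the expected number of direct moves on $\{X=r\}$ is $\mathbb E[(2a+3b)\alpha(1-U/N);X=r]$. Equating the two counts proves the lemma. ∎

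### The limiting equation

On $\{X=r\}$ the core has $a+b-r$ columns. The sum of (degree $-\,2$) over its rows and columns is therefore $2(r+b)$. It follows that $W\le6(r+b)$.

Equality holds whp. To see this, we may restrict to $b\le B$ and $a\le BN^{1/3}$. The core is then a subdivision of one of finitely many multigraphs, and each subdivided edge contributes 2 to $W$. If $W<6(r+b)$, at most $3(r+b)-1$ edges are subdivided, which leaves $O(N^{r+b-1/3})$ shapes. Each shape has $O(N^{-r-b})$ expected copies.

Combining Lemma 6 with (D1), and using $(\alpha-1)\partial_\alpha=\lambda\partial_\lambda$, we get the exact equation

$$(\alpha^2-\theta)\,\partial_\theta Q_r-\frac{\alpha\lambda}{3}\,\partial_\lambda Q_r-r\,\mathbb P(X=r)=-\frac16\,\mathbb E[\mathcal R;X=r],\tag{D2}$$

where

$$\mathcal R=6(r+b)-W+3b(1-\alpha+\alpha U/N).$$

On $\{X=r\}$ we have $|\mathcal R|\le C(r+b)$, and $\mathcal R\to0$ in probability.

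To control large $b$, add rows of degree 3 as $\theta$ increases. By Mecke's formula, $\theta^{-1}\mathbb E[b;b>B,X=r]$ is the rate of jumps of $X$ to $r$ after which $b>B$. There is at most one jump to $r$, and $b$ never decreases. So for $\theta_1<1$,

$$\int_0^{\theta_1}\mathbb E[b;\,b>B,\,X=r]\,d\theta\le\mathbb P_{\theta_1}(b>B).$$

By tightness and monotonicity in $\lambda$, this is uniformly small for large $B$ and bounded $\lambda$. The right side of (D2) thus tends to zero locally in $L^1$.

The limit of $Q_r$ is continuous on $\mathbb R\times[0,1)$. Indeed, increase both $\lambda$ and $\theta$ by $\delta$. While $U\le AN^{2/3}$, the variable $X$ changes with probability at most $\delta(A^2/2+A^3/6)$. Lemma 3 at the larger parameters controls $U$.

Let $\Phi(\lambda,\theta,z)=\mathbb E\,z^{X(\lambda,\theta)}$ for $0<z<1$. Pass to the limit in (D2), multiply by $-(1-z)z^{r-1}$, and sum over $r$. In the sense of distributions,

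$$\Big[(1-\theta)\,\partial_\theta-\frac\lambda3\,\partial_\lambda+(1-z)\,\partial_z\Big]\Phi=0 .$$

A continuous solution is constant along the characteristics

$$\lambda=\mu(1-\theta)^{1/3},\qquad z=\theta+(1-\theta)w.$$

At $\theta=0$, the variable $X_N$ is the excess of the Erdős–Rényi multigraph, so $\Phi(\mu,0,w)=\Pi_\mu(w)$ [9]. This proves (4). ∎

## Appendix E: Networks with degrees 2, 3 and 4

For $1/2\le q<1$, take $P^{in}=P^{out}$ with

$$q_2=q,\qquad q_3=\frac{(1-q)(2q-1)}{q},\qquad q_4=\frac{(1-q)^2}{q}.$$

Then $m_1=1/q$, so $\rho=1$, and

$$1-\theta=\frac{(1-q)^3(1+q)}{(2-q)\,q^3}.$$

Hence $\theta$ takes every value in $[0,1)$. Rounding the degree counts to integers gives $\lambda_N\to0$.

It remains to check (1). By (3), an interior critical point $x$ of $F$ satisfies $y=1-g(x)$ and $x=1-g(y)$, where $g(x)=q_2x+q_3x^2+q_4x^3$. Suppose $x\ne y$, and put $s=x+y$. The difference of the two equations gives

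$$q_4xy=(s-1)(q_4s+q_3+q_4).$$

Their sum then becomes

$$(s-1)^2\Big(s+\frac{2q}{1-q}\Big)=0.$$

So $s=1$ and $xy=0$, which is impossible for $0<x<1$.

The only interior critical point is therefore the unique solution of $x=1-g(x)$. Since $\theta<1$, the function $F$ is negative near 0, and it vanishes at both endpoints. This proves (1). The choice $q=1/2$ is the example with degrees 2 and 4 in the main text.
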